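\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hX}{\hat{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\hcalX}{\hat{\mathcal{X}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\medskip\noindent{\em #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Universality and the Price of Successive Refinement\\
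for Finite-Alphabet Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which trade-offs can arise when finite-state encoders compress an
individual sequence in stages, or into multiple descriptions. The alphabets
are finite, and all decoders are judged by one fixed nontrivial additive
distortion measure, such as binary Hamming distortion. Our main result is a
universality theorem. As the distortion levels vary, the rate regions of a
single sequence reproduce, up to a scale factor and an arbitrarily small
error, the region of every finite-alphabet memoryless source under every
additive distortion measure. The construction works at low rates, and
sequences with this property are typical in the sense of Baire category. For
successive refinement we identify all the sets that arise in this way: they
are the closed convex sets that are stable under two elementary operations,
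padding and interleaving. It follows that every sequence can be refined
through any finite number of stages at no more than $e$ times its
rate-distortion function, and that no smaller constant works for a typical
sequence. For $L$ symmetric descriptions, the worst-case ratio between the
optimal rate and the cut-set bound is $e\ln L+O(1)$.
\end{abstract}

\section{Introduction}

In {\em successive refinement}, one bit-stream serves several decoders, each
of which reads a longer prefix than its predecessor and must produce a better
reproduction. The basic question is what this nesting costs, compared with a
separate code for each decoder. For memoryless sources, the condition for
zero cost and the rate region are known \cite{EC91}, \cite{Koshelev94},
\cite{Rimoldi94}. In particular, the cost is zero for finite-alphabet
memoryless sources under Hamming distortion \cite{EC91}. Lastras and Berger
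\cite{LB01} showed that under squared error it is at most half a bit per
sample, and further additive bounds, also for {\em multiple description
coding}, appear in \cite{FE03}, \cite{FE05} and \cite{TMD09}. Such bounds say
little when the rates are small. There the relevant quantity is the ratio
between the rates, and for the Gaussian test channel this ratio can be
unbounded \cite{OZ11}.

Merhav \cite{M25} formulated both problems for individual sequences and
finite-state encoders, following \cite{ZL78}, \cite{Ziv80} and \cite{YK96};
see also \cite{M26}. He expressed the successive refinement region of a given
sequence through Lempel-Ziv complexities, optimized over all admissible
reproductions. He also pointed out a conflict: the first reproduction should
be compressible, but it should also be useful side information for the
second. His formula does not tell how severe this conflict can be, or what
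forms it can take. Nor does it tell whether the answers improve when his
arbitrary distortion functions are replaced by a simple one, like Hamming
distortion.

In this paper we answer these questions for finite alphabets and an additive
distortion measure common to all decoders, with regions compared up to a scale
factor and an arbitrarily small error. In this sense, all nontrivial
distortion measures turn out to be equivalent. Under any one of them, a single
sequence exhibits the regions of all memoryless sources under all the others
(Theorem \ref{t:univ}). Any given sequence acquires this property after a
suitable change of an arbitrarily small fraction of its letters. We then
characterize the successive refinement regions that occur, for any number of
stages (Theorem \ref{t:laws}). As a consequence, the worst-case multiplicative
price of successive refinement is $4/3$ for two stages and tends to $e$ as the
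number of stages grows (Theorem \ref{t:price}). These values are attained
already by binary sequences under Hamming distortion.

For multiple descriptions, we characterize in the same sense the regions of
two descriptions with equal side distortions (Theorem \ref{t:two}). We also
show that for $L$ symmetric descriptions the worst-case ratio to the cut-set
bound is $e\ln L+O(1)$ (Theorem \ref{t:md}).

Several earlier works are related to our results or supply tools. Vereshchagin
and Vit\'anyi \cite{VV10} determined the possible shapes of the single-stage
rate-distortion function of a string in terms of Kolmogorov complexity. No and
Weissman \cite{NW17} proved a different kind of universality for logarithmic
loss. The constant $e$ is the optimal ratio for randomized online bidding.
Our upper bound uses the known bidding strategy, and the extremal example is
modeled on the lower bound of Chrobak, Kenyon, Noga and Young \cite{CKNY08}
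for incremental medians, which uses a specially designed metric. To work under
a prescribed distortion measure, we use the long code of \cite{BGS98} and its
connection with intersecting families, familiar from \cite{DS05}. Theorem
\ref{t:md} uses priority encoding and the converse technique of multilevel
diversity coding \cite{ABELS96}, \cite{YZ99}.

Section \ref{s:not} sets up the model, and Section \ref{s:back} collects
standard tools. Section \ref{s:univ} contains the universality theorem.
Sections \ref{s:sr} and \ref{s:md} treat successive refinement and multiple
descriptions, respectively.

\section{Notation Conventions and Problem Formulation}
\label{s:not}

We write $[k]=\{1,\ldots,k\}$ and $\eta_k=\sum_{i=1}^k1/i$. Entropies are in
bits, $\log$ has base 2, and $\mathcal{I}\{\cdot\}$ is an indicator. Vectors
are compared coordinatewise, and adding a scalar to a vector means adding it
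to every coordinate.

The source alphabet $\calX$ and the reproduction alphabet $\hcalX$ are finite,
and $\beta=|\hcalX|$. An infinite source sequence is denoted by $\bx$ and its
prefix of length $n$ by $x^n$. A distortion measure is a nonnegative matrix
$d(x,\hx)$, extended additively to strings. All distortion matrices are
assumed to have a zero in every row, which is the usual normalization. We put
$\Gamma=\max d(x,\hx)$. We call $d$ {\em nontrivial} if none of its columns is
identically zero. For a trivial $d$ there is nothing to transmit.

A {\em network} consists of $L$ descriptions, a family $\calF$ of nonempty
subsets of $[L]$, and a map $\kappa$ from $\calF$ onto $[K]$. Decoder
$S\in\calF$ receives the descriptions indexed by $S$. It must attain
distortion $D_{\kappa(S)}$, where $\bD=(D_1,\ldots,D_K)$ and
$D_1\ge\cdots\ge D_K\ge0$.

As in \cite{M25}, an unrestricted reproduction encoder is followed by
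finite-state lossless encoders. The former maps $x^n$ to a string $w^n$ over a
finite alphabet $\calW$. Letterwise maps $\phi_S:\calW\to\hcalX$ give the
reproductions, which must satisfy $d(x^n,\phi_S(w^n))\le nD_{\kappa(S)}$. Thus
$w^n$ lists the reproductions and, possibly, auxiliary sequences. Each of $L$
finite-state machines reads $w^n$ from a fixed initial state and emits a
binary string, possibly empty, at each step. The system must be {\em
information lossless}: for every $S\in\calF$ and every $k$, the concatenated
outputs and the final states of the machines in $S$ determine $\phi_S(w^k)$,
for all $w^k\in\calW^k$.

Let $\calR_q(x^n,\bD)$ be the set of vectors $\bR=(R_1,\ldots,R_L)$ for which
there is such a system, with $|\calW|\le q$ and at most $q$ states per
machine, in which machine $i$ emits at most $nR_i$ bits. The rate region of
$\bx$ is
\begin{equation}
\calR(\bx,\bD)=\operatorname{closure}\ \bigcup_{q\ge1}\bigcup_{m\ge1}
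\bigcap_{n\ge m}\calR_q(x^n,\bD).
\end{equation}
We check in Section \ref{s:sr} that for successive refinement this agrees with
the region of \cite{M25}. For one description and one decoder, the least
element of the region is the rate-distortion function $R(D|\bx)$.

An {\em up-set} is a nonempty subset of $[0,\infty)^L$ that contains, with
each vector, all larger ones. Rate regions are closed up-sets. The Hausdorff
distance between up-sets, in the maximum norm, is
\[
\dist(\calQ,\calQ')=\inf\{\epsilon\ge0:\ \calQ+\epsilon\subseteq\calQ',\
\calQ'+\epsilon\subseteq\calQ\}.
\]
For a given network, we say that a closed up-set $\calQ$ {\em appears in}
$\bx$ if for every $\epsilon>0$ there are $\lambda>0$ and $D_1>\cdots>D_K>0$
such that
\begin{equation}
\dist\big(\lambda^{-1}\calR(\bx,\bD),\calQ\big)\le\epsilon .
\end{equation}

Finally, sequences are compared by the Besicovitch pseudometric
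\[
\bar d(\bx,\bx')=\limsup_{n\to\infty}\frac1n\,|\{t\le n:\ x_t\ne x_t'\}|.
\]
A property holds for {\em typical} $\bx$ if it holds on a countable
intersection of $\bar d$-open dense sets.

\section{Background}
\label{s:back}

The space of sequences is complete under $\bar d$. Indeed, suppose that
$\bx^{(j)}$ and $\bx^{(j+1)}$ differ in fewer than $2^{-j}n$ of the first $n$
places for all $n\ge n_j$, where $n_j$ is increasing. The sequence that agrees
with $\bx^{(j+1)}$ on $(n_j,n_{j+1}]$ for every $j$ is then within $2^{1-i}$
of $\bx^{(i)}$. By Baire's theorem, a property of typical sequences therefore
holds on a dense set. Countably many such properties hold simultaneously for
typical $\bx$.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] A random binary string of mean length $\mu$ has entropy at most
$\mu+\log[e(\mu+1)]$.
\item[(F2)] A set of nonnegative integer vectors has finitely many minimal
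elements (Dickson's lemma). Hence, for every positive integer $g$, an up-set
$\calQ$ contains finitely many vectors with coordinates in $\mathbb{Z}/g$,
such that every vector in $\calQ+1/g$ dominates one of them. In particular,
the space of up-sets is separable under $\dist$.
\item[(F3)] Let $U$ be a string of $|U|$ independent fair bits, let $\Sigma$
be a finite-valued random variable, and put
$\delta(\sigma)=|U|-H(U|\Sigma=\sigma)$. Then $E\delta(\Sigma)\le H(\Sigma)$.
For any partition of $U$ into pieces $U_1,U_2,\ldots$, the numbers
$|U_a|-H(U_a|U_1,\ldots,U_{a-1},\Sigma=\sigma)$ are nonnegative and sum to
$\delta(\sigma)$. In particular, given $\Sigma=\sigma$, any $t$ of the bits
have entropy at least $t-\delta(\sigma)$.
\item[(F4)] Write $M_S=(M_i)_{i\in S}$. The average of $H(M_S|W)/k$ over the
$k$-subsets $S$ of $[L]$ is nonincreasing in $k$ (Han's inequality,
\cite[Theorem 17.6.1]{CT06}).
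\item[(F5)] If a random set contains each element of $[L]$ independently, then
the probability of an intersection of decreasing events is at least the
product of their probabilities \cite{Harris60}.
\end{enumerate}

We also need the customary passage between finite-state machines and block
entropies. An {\em $\ell$-code} for a distribution $P$ on $\calX^\ell$
consists of finite-valued messages $M_1,\ldots,M_L$, jointly distributed with
$X\sim P$, and reproductions $\hX_S\in\hcalX^\ell$ that are functions of
$M_S$. It {\em meets} $(\bR,\bD)$ if $H(M_i)\le\ell R_i$ for all $i$ and
$Ed(X,\hX_S)\le\ell D_{\kappa(S)}$ for all $S$. Let $\hat P_{N,\ell}$ be the
empirical distribution of the first $N$ non-overlapping $\ell$-blocks of
$\bx$. We call $(\bR,\bD)$ {\em $\ell$-admissible} if, for all large $N$, it
is met by an $\ell$-code for $\hat P_{N,\ell}$, with message alphabets whose
sizes are bounded in $N$.

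\begin{lemma}
\label{l:block}
(a) If $\bR\in\calR(\bx,\bD)$ and $\epsilon>0$, then $(\bR+\epsilon,\bD)$ is
$\ell$-admissible for all sufficiently large $\ell$.

(b) There is a continuous function $\omega$ with $\omega(0)=0$, depending only
on $d$ and $|\calF|$, with the following property. If $\epsilon\ge0$ and
$(\bR,\bD+\epsilon)$ is $\ell$-admissible for some $\ell$, then
$\bR+\omega(\epsilon)\in\calR(\bx,\bD)$.
\end{lemma}

\pf{Proof.} (a) We may assume that $\bR\in\calR_q(x^n,\bD)$ for some $q$ and
all large $n$. Take $n=N\ell$ and choose one of the $N$ blocks uniformly. Let
$M_i$ consist of the output of machine $i$ during this block and its states at
the two ends of the block. It takes at most $q^{\ell+1}$ values, and by (F1),
\[
H(M_i)\le\ell R_i+\log[e(\ell R_i+1)]+2\log q .
\]
Suppose that two blocks of $w^n$ have the same $M_S$. Append each of them to
the part of $w^n$ that precedes the first. The two resulting inputs give the
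same outputs and final states for the machines in $S$. By losslessness, the
two blocks have the same reproduction at decoder $S$.

(b) We may assume that $d\not\equiv0$. Applying the code for
$\hat P_{jN,\ell}$ separately to the $j$ parts of a $j\ell$-block shows, by
concavity of the entropy, that $\ell$-admissibility implies
$j\ell$-admissibility. So $\ell$ may be taken arbitrarily large.

Given $n$, let $N=\lfloor n/\ell\rfloor$. Assign messages to the $N$ blocks so
that the joint empirical distribution of blocks and messages is within
$O(1/N)$ of the law of the code. Reproduce the incomplete last block with zero
distortion. Let $d_{\min}$ be the least positive entry of $d$. Each
reproduction can be made to satisfy its exact constraint by changing at most
$n(\epsilon/d_{\min}+o(1))$ letters to letters of zero distortion. The record
of all changes is a sequence over $(\beta+1)^{|\calF|}$ symbols. It is blank
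outside a fraction $p+o(1)$ of the positions, where
$p=|\calF|\epsilon/d_{\min}$. Its empirical block entropy is therefore at most
$\ell(\omega(\epsilon)+o(1))$, where
\[
\omega(\epsilon)=h_2(\min\{p,1/2\})+p|\calF|\log(\beta+1)
\]
and $h_2$ is the binary entropy function. Append the record of each block to
all of its messages.

Let $w_t$ list the reproduction letters at time $t$ and the messages of the
current block. Machine $i$ stores the current block in its state. If the
completed block is one that occurs in our $w^n$, it emits 0 and the Shannon
codeword of its message. Otherwise it emits 1 and the uncompressed block. This
system is information lossless, its size is bounded in $n$, and its rates are
at most $\bR+\omega(\epsilon)+2/\ell+o(1)$. Let $\ell\to\infty$. $\Box$

\medskip
The region of a memoryless source $P$ is the region of any sequence with
$\hat P_{N,\ell}\to P^\ell$ for every $\ell$, hence of almost every
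realization. By compactness and continuity, Lemma \ref{l:block} holds for it
with ``$\ell$-admissible'' replaced by ``met by an $\ell$-code for
$P^\ell$.'' It is therefore the usual probabilistic rate region.

\section{The Universality Theorem}
\label{s:univ}

\begin{theorem}
\label{t:univ}
Let $d$ be nontrivial. A typical sequence $\bx$ has the following property.
For every network, every finite-alphabet memoryless source, every distortion
matrix $d'$ for that source, and all levels $D_1'\ge\cdots\ge D_K'\ge0$, the
rate region of that source under $(d',\bD')$ appears in $\bx$ under $d$.
\end{theorem}

\head{Discussion.}

\noindent
1. One sequence serves all networks, sources and distortion measures. Only the
levels $\bD$ and the scale $\lambda$ vary. Thus a scale-invariant closed
condition on rate regions that holds for binary sequences under Hamming
distortion holds for every finite-alphabet memoryless source and distortion
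matrix.

\medskip\noindent
2. The scale $\lambda$ in the proof is very small, and the levels are close to
one another. The theorem concerns ratios between rates, and it is consistent
with additive bounds on the rate loss. Also, ``typical'' refers to category
and not to probability. A sequence of fair coin tosses is almost surely
successively refinable under Hamming distortion.

\medskip\noindent
3. Finiteness of $\hcalX$ is used in Step 1 below. We make no claim about
squared error with unrestricted real reproductions.

\medskip\noindent
4. The proof passes through problems in which each decoder must name an item
from a short list that depends on the source. The difficulty is to make every
item of the list a good reproduction under $d$, while preventing a decoder
from doing equally well with some cheaper compromise between items.

\medskip
Fix a network. A {\em list problem} consists of a random variable $V$ on a
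finite set $\calV$, a finite set $\calY$, and nonempty subsets
$B_1(v)\supseteq\cdots\supseteq B_K(v)$ of $\calY$, each of size at most
$\Lambda$. A {\em list code} of length $b$ consists of finite-valued messages
$M_1,\ldots,M_L$, jointly distributed with independent copies
$V^b=(V_1,\ldots,V_b)$ of $V$, such that for each $S\in\calF$ and $t\in[b]$
some function of $M_S$ lies in $B_{\kappa(S)}(V_t)$ with probability one. Let
$\calL$ be the set of all $\bR$ such that some list code has $H(M_i)\le bR_i$
for all $i$.

\begin{lemma}
\label{l:embed}
Let $d$ be nontrivial, fix a list problem, and put $c=3+|\calF|\log\Lambda$.
For every $\bx$ in an open dense set there are $\lambda>0$ and
$D_1>\cdots>D_K>0$ such that:

(i) $\calL\subseteq\lambda^{-1}\calR(\bx,\bD)$, and
$R(D_k|\bx)\le\lambda H(Y)$ for every function $Y$ of $V$ with $Y\in B_k(V)$;

(ii) $\lambda^{-1}\calR(\bx,\bD)+c\subseteq\calL$.
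\end{lemma}

It is important that $c$ depends on neither $|\calV|$ nor $|\calY|$.

\pf{Proof. Step 1: A binary decision.} For a distribution $P$ on $\calX$, put
\[
d(P,\hx)=\sum_xP(x)d(x,\hx),\qquad\psi(P)=\min_{\hx}d(P,\hx).
\]
The function $\psi$ vanishes at point masses. Since $d$ is nontrivial, it is
positive at the uniform distribution. Hence there is a line segment on which
this concave, piecewise linear function has a break point $P_0$. Choose $P_+$
and $P_-$ inside the two adjacent linear pieces, and letters $\hx_+$ and
$\hx_-$ that attain the minimum throughout the respective pieces.

For $s\in\{+,-\}$, the letter $\hx_s$ is optimal for both $P_s$ and $P_0$. No
letter is optimal for both $P_+$ and $P_-$, since $\psi(P_0)$ lies strictly
above the chord. Give a letter the sign $+$ if it is optimal for $P_+$, and
the sign $-$ otherwise. There is then $\gamma>0$ such that
\begin{equation}
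\label{e:gap}
d(P_s,\hx)-\psi(P_s)\ge\gamma\quad\mbox{whenever $s\in\{+,-\}$ is not the sign
of $\hx$.}
\end{equation}

\pf{Step 2: The construction.} Take any sequence $\bx^0$ and any integer
$m\ge2$. We shall overwrite the positions divisible by $m$. The other letters
form a sequence $\bx^\circ$, which we call the background. Let
$D^\circ=\inf\{D\ge0:\ R(D|\bx^\circ)=0\}$. By Lemma \ref{l:block},
$R(D^\circ|\bx^\circ)=0$.

Let $\calZ$ be the set of all maps $z:\calY\to\{+,-\}$. Choose $\tau>0$ with
$8\tau|\calF|\log|\calV|\le\gamma$. Choose rationals $p_1>\cdots>p_K>0$,
decreasing fast enough, so that
\begin{equation}
\label{e:weights}
|\calZ|\sum_kp_k=1,\qquad\Gamma|\calZ|\sum_{j>k}p_j\le\tau p_k\quad(k\in[K]).
\end{equation}
Put $\xi=\tau p_K/m$ and $H_0=L\log|\calV|$. Put
$\rho=R(D^\circ-\xi|\bx^\circ)$ if $D^\circ\ge\xi$, and $\rho=1$ otherwise. In
both cases $\rho>0$. Finally, choose an integer $F$ such that all $Fp_k$ are
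integers and
\begin{equation}
\label{e:F}
H_0<F\rho/2,\qquad\Gamma\sqrt{H_0/F}\le\xi .
\end{equation}

Define $\chi_k(v,z)=s$ if $z$ has the constant value $s$ on $B_k(v)$, and
$\chi_k(v,z)=0$ if $z$ is not constant there. A {\em frame} has $F$ positions,
divided into cells $(k,z)\in[K]\times\calZ$, where cell $(k,z)$ has $Fp_k$
positions. Given $V=v$, fill the frame with independent letters, using
$P_{\chi_k(v,z)}$ in cell $(k,z)$.

Generate infinitely many independent pairs ($V$, frame). By the strong law of
large numbers, we may fix a realization in which, for every $b$, the empirical
distribution of non-overlapping groups of $b$ pairs converges to the true law.
Write its frames, one after another, into the positions $m,2m,\ldots$ of
$\bx^0$, and call the result $\bx^*$. Then $\bar d(\bx^0,\bx^*)\le1/m$. Put
\begin{equation}
\bar\psi=\sum_{k,z}p_kE\psi(P_{\chi_k(V,z)}),\qquad\lambda=\frac1{mF},\qquad
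D_k=\frac{m-1}{m}D^\circ+\frac{\bar\psi+2\tau p_k}{m}.
\end{equation}

We shall prove (i) for $\bx^*$ at the levels $\bD-\xi$, and (ii) for $\bx^*$
at the levels $\bD+\xi$. This suffices. If $\bar d(\bx,\bx^*)<\xi/\Gamma$,
then
\[
\calR(\bx^*,\bD-\xi)\subseteq\calR(\bx,\bD)\subseteq\calR(\bx^*,\bD+\xi),
\]
and likewise for a single description. So (i) and (ii) hold on a ball around
$\bx^*$. The union of these balls over $\bx^0$ and $m$ is open and dense.

For a reproduction $u\in\hcalX^F$ of a frame, define its {\em regret} by
\[
\Delta(v,u)=\frac1F\sum_{k,z}\ \sum_{j\in\text{cell }(k,z)}
\big[d(P_{\chi_k(v,z)},u_j)-\psi(P_{\chi_k(v,z)})\big].
\]
Each bracket lies in $[0,\Gamma]$.

\pf{Step 3: The direct part.} For $y\in\calY$, let $u(y)$ have the letter
$\hx_{z(y)}$ throughout each cell $(j,z)$. Suppose that $y\in B_k(v)$ and
$j\le k$. Then $y\in B_j(v)$, so $\chi_j(v,z)\in\{0,z(y)\}$, and cell $(j,z)$
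contributes no regret. By (\ref{e:weights}), $\Delta(v,u(y))\le\tau p_k$.

Take a list code with rates $\bR$. By concatenation, its length $b$ may be
taken arbitrarily large. A block of $\bx^*$ of length $\ell=bmF$ contains $b$
frames. Choose one of the first $N$ blocks uniformly, and generate the
messages from the $b$ underlying values of $V$, using the conditional law of
the list code. A decoder that obtains $y$ for a frame outputs $u(y)$. As
$N\to\infty$, the message entropies tend to those of the list code. The
distortion per frame letter of a decoder with $\kappa(S)=k$ tends to at most
$\bar\psi+\tau p_k$.

For large $b$, Lemma \ref{l:block}(a) provides a message of entropy at most
$\ell\epsilon$ that describes the background with distortion $D^\circ$ per
letter. Append it to every description. Since
\[
\frac{m-1}{m}D^\circ+\frac{\bar\psi+\tau p_k}{m}\le D_k-\xi,
\]
the pair $(\lambda\bR+2\epsilon,\bD-\xi+\epsilon)$ is $\ell$-admissible for
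$\bx^*$. Lemma \ref{l:block}(b) and $\epsilon\to0$ give
$\lambda\bR\in\calR(\bx^*,\bD-\xi)$. The same argument, with the single
message $(Y(V_1),\ldots,Y(V_b))$, gives the second assertion of (i).

\pf{Step 4: Good codes have small regret.} Let $\bR\in\calR(\bx^*,\bD+\xi)$.
By Lemma \ref{l:block}(a), the pair $(\bR+\lambda,\bD+\xi)$ is
$\ell$-admissible for some $\ell=bmF$. A block contains
$\ell^\circ=b(m-1)F$ background letters.

For infinitely many $N$, every reproduction of a uniformly chosen background
block, among the first $N$, that has entropy at most $\ell^\circ\rho/2$ has
expected distortion at least $\ell^\circ(D^\circ-\xi)$. This is trivial if
$D^\circ<\xi$. Otherwise, its failure would give
$R(D^\circ-\xi|\bx^\circ)\le\rho/2$ by Lemma \ref{l:block}(b).

For each such $N$ take the $\ell$-code, and adjoin $V^b$ according to its
empirical conditional distribution given the source block. All alphabets are
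bounded. We may therefore pass to a subsequence on which the decoding
functions are fixed and the joint laws converge. From now on we use the
limiting law. Under it, $V^b$ and the frames have their true joint
distribution, the distortion constraints $\bD+\xi$ hold, and
\begin{equation}
\label{e:rates}
H(M_i)\le b(R_i/\lambda+1).
\end{equation}

Call a message {\em heavy} if $H(M_i)\ge b\log|\calV|$. Call a decoder {\em
light} if it receives no heavy message. Let $S$ be light, and put
$k=\kappa(S)$. By (\ref{e:F}),
\[
H(\hX_S)\le bH_0<\ell^\circ\rho/2 .
\]
The strict inequality $H(\hX_S)<\ell^\circ\rho/2$ also holds far enough along
the subsequence. Hence the distortion of $S$ per background letter is at least
$D^\circ-\xi$.

The frame letters $Z_1,\ldots,Z_{bF}$ are independent given $V^b$, so
\[
\sum_jI(Z_j;\hX_S|V^b)\le I(Z^{bF};\hX_S|V^b)\le bH_0 .
\]
By Pinsker's inequality, the expected distortion at $Z_j$ changes by at most
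$\Gamma\sqrt{I(Z_j;\hX_S|V^b)}$ if $Z_j$ is replaced by a copy that is
conditionally independent of $\hX_S$ given $V^b$. By concavity of the square
root and (\ref{e:F}), the average change is at most $\xi$.

Let $u_{S,t}$ be the reproduction of frame $t$ by $S$, and put
$\bar\Delta=\frac1b\sum_tE\Delta(V_t,u_{S,t})$. We have shown that
\[
\frac{m-1}{m}(D^\circ-\xi)+\frac{\bar\psi+\bar\Delta-\xi}{m}\le D_k+\xi ,
\]
and therefore
\begin{equation}
\label{e:regret}
\bar\Delta\le2\tau p_k+2m\xi\le4\tau p_k .
\end{equation}

\pf{Step 5: Recovering a list item.} Call frame $t$ {\em bad} if
$\Delta(V_t,u_{S,t})\ge\gamma p_{\kappa(S)}/2$ for some light $S$. By
(\ref{e:regret}) and Markov's inequality, the expected fraction of bad frames
is at most $8\tau|\calF|/\gamma$.

Suppose that frame $t$ is not bad, and let $S$ be light with $\kappa(S)=k$.
Let $f(z)$ be the majority sign of $u_{S,t}$ in cell $(k,z)$, with ties
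resolved as $+$. Decoder $S$ knows $f$. Say that $v$ {\em fits} $f$ if
$f(z)=\chi_k(v,z)$ whenever $\chi_k(v,z)\ne0$. By (\ref{e:gap}), fewer than
half of the letters have the wrong sign in any cell $(k,z)$ with
$\chi_k(V_t,z)\ne0$. Hence $V_t$ fits $f$.

{\em If $v$ and $v'$ both fit $f$, then $B_k(v)$ and $B_k(v')$ intersect.}
Otherwise some $z\in\calZ$ would equal $+$ on $B_k(v)$ and $-$ on $B_k(v')$,
and $f(z)$ would have both signs.

The decoder can therefore take the first $v'$ that fits $f$, in a fixed
ordering of $\calV$. A pointer with at most $\Lambda$ values then singles out
an element of $B_k(v')$ that lies in $B_k(V_t)$.

Let $A_t$ consist of a flag that tells whether frame $t$ is bad, followed by
$V_t$ if it is, and by the pointers of all light decoders if it is not. By the
choice of $\tau$,
\[
H(A^b)\le b\Big(1+\frac{8\tau|\calF|}{\gamma}\log|\calV|
+|\calF|\log\Lambda\Big)\le b(c-1).
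\]
Replace every heavy message by $V^b$, which does not increase its entropy, and
append $A^b$ to every other message. Now each decoder, light or not, obtains
an element of its list for every $t$. By (\ref{e:rates}),
$\bR/\lambda+c\in\calL$. $\Box$

\pf{Proof of Theorem \ref{t:univ}.} Call a closed up-set $\calQ$ {\em
list-approximable} if for every $\epsilon>0$ there are a list problem and a
number $n>0$ with $\dist(\calL/n,\calQ)\le\epsilon$ and $c/n\le\epsilon$. In
that case, Lemma \ref{l:embed} gives an open dense set of sequences for which
\[
\dist\big((n\lambda)^{-1}\calR(\bx,\bD),\calQ\big)\le2\epsilon
\]
for some $\lambda$ and $\bD$. There are countably many networks. For each of
them, the list-approximable sets have a countable dense subfamily, by (F2).
Intersect the open dense sets over the networks, the members of these
subfamilies, and $\epsilon=1,1/2,1/3,\ldots$. A limit of sets that appear in
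$\bx$ also appears in $\bx$. Hence
\begin{equation}
\label{e:all}
\mbox{for typical $\bx$, every list-approximable set appears in $\bx$.}
\end{equation}

It remains to show that the region $\calQ$ of a memoryless source $P$ under
$(d',\bD')$ is list-approximable. Let $\epsilon=1/g$, and take
$\bR^{(1)},\ldots,\bR^{(J)}\in\calQ$ as in (F2). For a common $\ell$, choose
$\ell$-codes for $P^\ell$ that meet $(\bR^{(j)}+\epsilon,\bD')$, and make them
conditionally independent given the source block. Concatenate independent
copies of this collection to a total length $n$. Let $V$ consist of the source
string $X^n$ and all the messages. Let $\hX_S^{(j)}$ be the reproduction of
$X^n$ at decoder $S$ in code $j$, and put
\[
B_k(V)=\{\hX_S^{(j)}:\ j\in[J],\ \kappa(S)\ge k\}.
\]
These lists are nonempty and nested. Their sizes are at most $J|\calF|$, so
$c/n\to0$ as $n\to\infty$.

Code $j$ is a list code of length one. Thus
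$n(\bR^{(j)}+\epsilon)\in\calL$ for every $j$, which gives
$\calQ+2\epsilon\subseteq\calL/n$. In the other direction, the law of large
numbers gives, for large $n$ and every $k$,
\[
E\max_{y\in B_k(V)}d'(X^n,y)\le n(D_k'+\epsilon).
\]
So a list code of length $b$ and rates $\bR$ is a $bn$-code for $P^{bn}$ that
meets $(\bR/n,\bD'+\epsilon)$. By Lemma \ref{l:block}(b), applied to $d'$, we
get $\calL/n+\omega(\epsilon)\subseteq\calQ$. Letting $n\to\infty$ and then
$g\to\infty$ completes the proof. $\Box$

\section{Successive Refinement}
\label{s:sr}

In this section $L=K$, the decoders are $[1],\ldots,[K]$, and $\kappa([k])=k$.
We use the cumulative rates $r_k=R_1+\cdots+R_k$, which range over
\[
\calM=\{r:\ 0\le r_1\le\cdots\le r_K\},
\]
and we put $r_0=0$. Let $\calC(\bx,\bD)$ be the cumulative form of
$\calR(\bx,\bD)$. For $r,r'\in\calM$ and $A\subseteq[K]$, define
\begin{equation}
(r\diamond_Ar')_k=\max_{i\le k,\ i\in A}r_i+\max_{i\le k,\ i\notin A}r_i',
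\end{equation}
where an empty maximum is zero. This is the cost of serving the stages in $A$
by one code and the other stages by another, when each code is resumed from
the point at which it was suspended.

A nonempty closed set $\calC\subseteq\calM$ is a {\em refinement set} if it
obeys three laws.
\begin{itemize}
\item {\em Time sharing:} $\calC$ is convex.
\item {\em Padding:} if $r\in\calC$ and $r\le r'\in\calM$, then $r'\in\calC$.
\item {\em Interleaving:} if $r,r'\in\calC$ and $A\subseteq[K]$, then
$r\diamond_Ar'\in\calC$.
\end{itemize}

\begin{theorem}
\label{t:laws}
(a) For all $d$, $\bx$ and $\bD$, the set $\calC(\bx,\bD)$ is a refinement
set.

(b) Let $d$ be nontrivial. For typical $\bx$ and every $K$, a closed up-set
appears in $\bx$ if and only if its cumulative form is a refinement set.
\end{theorem}

Define the {\em price} $\pi_K(\bx)$ as the least $\pi\ge0$ such that
\[
\big(\pi R(D_1|\bx),\ldots,\pi R(D_K|\bx)\big)\in\calC(\bx,\bD)
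\quad\mbox{for all }\bD .
\]

\begin{theorem}
\label{t:price}
(a) For all $d$, $\bx$ and $K$, we have $\pi_K(\bx)\le e$ and
$\pi_2(\bx)\le4/3$.

(b) Let $d$ be nontrivial. For typical $\bx$, we have $\pi_2(\bx)=4/3$ and
\[
\pi_K(\bx)\ge\frac{e\ln(K+e)-e}{\eta_K}\quad\mbox{for every }K .
\]
In particular, $\lim_{K\to\infty}\pi_K(\bx)=e$.
\end{theorem}

\head{Discussion.}

\noindent
1. Theorem \ref{t:laws}(b) says that the three laws are complete. Every
scale-invariant closed condition that holds for all successive refinement
regions, even just those of binary sequences under Hamming distortion, follows
from them.

\medskip\noindent
2. For $K=2$, put $\rho_k=\inf_{r\in\calC}r_k$. Given the other conditions,
interleaving amounts to $(\rho_1,\rho_1+\rho_2)\in\calC$. This is the only
restriction on the conflict described in \cite{M25}. In particular, every
optimal first reproduction may be almost useless to the second stage.

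\medskip\noindent
3. The code that achieves the factor $e$ only time-shares concatenations of
single-stage codes. In the worst case, conditional coding does not improve
this factor.

\pf{Proof of Theorem \ref{t:laws}.} (a) By Lemma \ref{l:block}, it suffices to
operate on $\ell$-codes with a common large $\ell$, at a cost of $O(1)$ bits
per block. Two codes are always coupled to be conditionally independent given
the source block.

For time sharing, select one of two codes by an independent biased coin, and
append the coin to every message.

For padding, suppose that $s_k=\sum_{i\le k}H(M_i)\le\ell r_k$ for all $k$,
where $r\in\calM$. Put $I_i=(s_{i-1},s_i]$ and $J_k=(\ell r_{k-1},\ell r_k]$.
Choose indices $T_i$, independently of the code, with
$\Pr\{T_i=k\}=|I_i\cap J_k|/|I_i|$. If $I_i$ is empty, put $T_i=i$. Then
$T_i\le i$. Send $M_i$ in description $T_i$, and append $(T_1,\ldots,T_K)$ to
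every description. Description $k$ now has entropy at most
\[
K\log K+\sum_i|I_i\cap J_k|\le K\log K+\ell(r_k-r_{k-1}).
\]

For interleaving, assign the first code to the stages in $A$ and the second
code to the others. Let description $k$ carry those of the first $k$ messages
of its assigned code that have not yet been sent.

(b) The laws are preserved by scaling and by Hausdorff limits. For padding,
note that if $r^{(n)}\to r\le r'$, then the coordinatewise maximum of
$r^{(n)}$ and $r'$ tends to $r'$. So necessity follows from (a).

Conversely, let the cumulative form $\calC$ of $\calQ$ be a refinement set. We
first extend interleaving to several vectors. For
$r^{(1)},\ldots,r^{(J)}\in\calC$ and $j_1,\ldots,j_K\in[J]$, we claim that
\begin{equation}
\label{e:multi}
\Big(\sum_{j=1}^J\ \max_{i\le k,\ j_i=j}r_i^{(j)}\Big)_{k\in[K]}\in\calC .
\end{equation}
Use induction on $J$, the case $J=1$ being trivial. Let $A=\{i:\ j_i=J\}$.
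Give each $i\in A$ the label of the next index outside $A$, or the label 1 if
there is no such index. By induction, the new labels produce a vector
$r'\in\calC$. For $k\notin A$, the relabeling does not change the last index
$i\le k$ that carries any given label $j<J$. So at such $k$, the coordinate
$r'_k$ equals the sum in (\ref{e:multi}) over $j<J$. The vector in
(\ref{e:multi}) is therefore $r^{(J)}\diamond_Ar'$, which proves the claim.

By (\ref{e:all}), it suffices to show that $\calQ$ is list-approximable. Take
$\bR^{(1)},\ldots,\bR^{(J)}\in\calQ$ as in (F2), with cumulative forms
$r^{(j)}$, and let $n$ be a multiple of $g$. Let $V$ consist of independent
strings $U_{j,i}$ of $nR_i^{(j)}$ fair bits, and put
\[
B_k(V)=\{(j,h,U_{j,1},\ldots,U_{j,h}):\ j\in[J],\ k\le h\le K\}.
\]
Then $\Lambda=JK$. Sending $M_i=U_{j,i}$ shows that $n\bR^{(j)}\in\calL$.
Hence $\calQ+1/g\subseteq\calL/n$.

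Now take a list code of length $b$ and rates $\bR$. Let $\Sigma$ collect the
labels $(j,h)$ of all its outputs, so that $H(\Sigma)\le bK\log(JK)$. Fix
$\Sigma=\sigma$ and $t\in[b]$, and let $j_k$ be the first label chosen by
decoder $[k]$ for $V_t$. Let $r(\sigma,t)\in\calC$ be the corresponding vector
(\ref{e:multi}). Given $\Sigma=\sigma$, the first $k$ messages determine a
fixed set of $nr_k(\sigma,t)$ bits of $V_t$. By (F3),
\[
b\sum_{i\le k}R_i\ge H(M_1,\ldots,M_k|\Sigma)\ge
n\sum_{t=1}^bEr_k(\Sigma,t)-H(\Sigma).
\]
Time sharing and padding now give $(\bR+K\log(JK))/n\in\calQ$. Let
$n\to\infty$ and then $g\to\infty$. $\Box$

\medskip
We can now compare our region for $K=2$ with that of \cite{M25}, with both
distortion functions there equal to $d$. That paper constrains only the
cumulative lengths. This makes no difference, because the padding argument
applies to each $N$ separately. It also feeds machine $k$ only with the first
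$k$ reproductions. This makes no difference either. In the proof of Lemma
\ref{l:block}(b), machine $k$ may send the conditional Shannon codeword of the
$k$-th reproduction block given the earlier ones, and the joint entropy of the
first $k$ reproductions is at most $\sum_{i\le k}H(M_i)$. Thus the two regions
of nonnegative rate pairs agree up to closure.

\pf{Proof of Theorem \ref{t:price}.} Put $\rho_k=R(D_k|\bx)$. Then $\rho_k$ is
the minimum of $r_k$ over $\calC(\bx,\bD)$. Indeed, the first $k$ messages of
any code form a single-stage code for $D_k$. Conversely, one can send a
single-stage code for $D_k$ at stage 1 and, if $k<K$, the source itself at
stage $k+1$. Let $r^{(k)}$ attain this minimum. Applying (\ref{e:multi}) and
padding, we get
\begin{equation}
\label{e:bids}
\Big(\sum_{j\in\{j_1,\ldots,j_k\}}\rho_j\Big)_{k\in[K]}\in\calC(\bx,\bD)
\quad\mbox{whenever $k\le j_k\le K$ for all $k$.}
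\end{equation}

(a) We use the randomized bidding strategy described in \cite{CKNY08}. Let
$\theta$ be uniform on $[0,1)$. Let $G_k$ be the least number of the form
$e^{\theta+i}$, $i\in\mathbb{Z}$, that is at least $\rho_k$, with $G_k=0$ if
$\rho_k=0$. Let $j_k$ be the largest $j$ with $\rho_j\le G_k$. Then
$j_k\ge k$, and distinct values of $j_k$ come from distinct values of $G_k$.
So the $k$-th sum in (\ref{e:bids}) is at most $G_k\,e/(e-1)$. Moreover,
\[
EG_k=\rho_k\int_0^1e^s\,ds=(e-1)\rho_k .
\]
Time sharing and padding give $(e\rho_1,\ldots,e\rho_K)\in\calC(\bx,\bD)$.

For $K=2$, (\ref{e:bids}) gives the points $(\rho_1,\rho_1+\rho_2)$ and
$(\rho_2,\rho_2)$. If $\rho_2\ge3\rho_1$, the first is at most
$\frac43(\rho_1,\rho_2)$. Otherwise mix them, with weight $\rho_2/(3\rho_1)$
on the first, to get
\[
\Big(\frac43\rho_1-\frac{(\rho_2-2\rho_1)^2}{3\rho_1},\ \frac43\rho_2\Big).
\]

(b) For $a=(a_1,\ldots,a_K)$ with $k\le a_k\le K$, let $r_k(a)$ be the sum of
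the distinct values among $a_1,\ldots,a_k$. Let $\calC^*$ consist of the
vectors in $\calM$ that dominate a convex combination of the vectors $r(a)$.
It is closed and convex, and it obeys padding. On $\calM\times\calM$, the map
$\diamond_A$ is linear and monotone. Also,
$r(a)\diamond_Ar(a')\ge r(a'')$, where $a''$ equals $a$ on $A$ and $a'$
elsewhere. Hence $\calC^*$ is a refinement set.

The minimum of $r_k$ over $\calC^*$ is $k$. For typical $\bx$, Theorem
\ref{t:laws} makes $\calC^*$ a limit of scaled regions $\calC(\bx,\bD)$. The
scaled numbers $\rho_k$ then tend to $k$, and so
\begin{equation}
\label{e:inC}
\pi_K(\bx)\cdot(1,2,\ldots,K)\in\calC^* .
\end{equation}
For $K=2$ the vectors $r(a)$ are $(1,3)$ and $(2,2)$. Summing coordinates
gives $3\pi_2(\bx)\ge4$.

For general $K$, define $\mu_k>0$ by $\sum_{k\ge i}\mu_k=1/i$ for $i\in[K]$.
Then $\sum_kk\mu_k=\eta_K$. Given $a$, put $k_1=1$ and $k_{t+1}=a_{k_t}+1$,
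until $K+1$ is reached. The values $a_{k_t}$ are distinct, and $a_{k_t}$ is
counted in $r_k(a)$ for all $k\ge k_t$. Hence
\[
\sum_k\mu_kr_k(a)\ge\sum_t\frac{k_{t+1}-1}{k_t}.
\]
We have $u\ge e\ln u$ for $u>0$, and $s\le\ln(1+(e-1)s)$ for $0\le s\le1$. So
for $k'>k\ge1$,
\[
\frac{k'-1}{k}=\frac{k'+e-1}{k}-\frac ek\ge e\ln\frac{k'+e-1}{k+e-1}.
\]
The sum telescopes, giving $\sum_k\mu_kr_k\ge e\ln(K+e)-e$ on $\calC^*$. Apply
this to (\ref{e:inC}). $\Box$

\section{Multiple Description Coding}
\label{s:md}

We turn to the symmetric network, in which $K=L$, every nonempty
$S\subseteq[L]$ is a decoder, and $\kappa(S)=|S|$. For two descriptions, the
regions that occur again have a simple characterization.

\begin{theorem}
\label{t:two}
Let $d$ be nontrivial, and consider the symmetric network with $L=2$. For
typical $\bx$, a closed up-set $\calQ$ appears in $\bx$ if and only if it is
convex, is invariant under exchange of the coordinates, and contains the point
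$(a,s)$, where $a=\inf_{\calQ}R_1$ and $s=\inf_{\calQ}(R_1+R_2)$.
\end{theorem}

\pf{Proof.} Every region of this network is convex by time sharing, and it is
symmetric. To approach $(a,s)$, let description 1 be the first message of one
code, and let description 2 carry both messages of another. The three
conditions are preserved by scaling and by limits. This proves necessity.

For sufficiency, we show that $\calQ$ is list-approximable. Take $\bR^{(j)}$
and the independent strings $U_{j,1},U_{j,2}$ as in the proof of Theorem
\ref{t:laws}. Let $B_2(V)$ consist of the pairs $(U_{j,1},U_{j,2})$. Let
$B_1(V)$ consist of these pairs and the single strings. Each item carries a
label that identifies it, and $\Lambda=3J$. As before,
$\calQ+1/g\subseteq\calL/n$.

Take a list code of length $b$ and rates $\bR$, and let $\Sigma$ collect its
output labels. Then $H(\Sigma)\le3b\log(3J)$. For given $\sigma$ and $t$, let
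$T_1$, $T_2$ and $T_0$ be the sets of bits of $V_t$ output by the decoders
$\{1\}$, $\{2\}$ and $\{1,2\}$. Let $\langle\cdot\rangle$ denote the average
over $\Sigma$ and $t$. Conditionally on $\Sigma=\sigma$, we use
\[
H(M_1)+H(M_2)=H(M_1,M_2)+I(M_1;M_2),
\]
together with the fact that either message determines the bits in
$T_1\cap T_2$. With $c'=6\log(3J)$, (F3) gives
$R_i+c'\ge\langle|T_i|\rangle$ for $i=1,2$, and
\[
R_1+R_2+c'\ge\big\langle|T_0\cup T_1\cup T_2|+|T_1\cap T_2|\big\rangle
=\big\langle|T_1|+|T_2|+|T_0\setminus(T_1\cup T_2)|\big\rangle .
\]
Consequently $\bR+c'$ dominates a convex combination of points of the forms
\[
\big(|T_1|,\ |T_2\cup(T_0\setminus T_1)|\big)\quad\mbox{and}\quad
\big(|T_1\cup(T_0\setminus T_2)|,\ |T_2|\big).
\]
We check that the first lies in $n\calQ$; the second is symmetric. Every item
has at least $na$ bits, and $T_0$ is a pair $j$ with at least $ns$ bits. If
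$T_1\cap T_0=\emptyset$, the point dominates $n(a,s)$. If $T_1=T_0$, it
dominates $n(s,a)$. Otherwise $T_1$ is one string of pair $j$, and the point
dominates $n\bR^{(j)}$ or its mirror image. Thus $(\bR+c')/n\in\calQ$. Let
$n\to\infty$, then $g\to\infty$, and apply (\ref{e:all}). $\Box$

\medskip
For general $L$, let $R_{\rm sym}(\bx,\bD)$ be the least $R$ with
$(R,\ldots,R)\in\calR(\bx,\bD)$. Any $k$ descriptions form a single-stage code
for $D_k$. Hence $R_{\rm sym}$ is at least the cut-set bound
\[
R_{\rm cut}(\bx,\bD)=\max_{k\in[L]}\frac{R(D_k|\bx)}{k}.
\]
Let $\Pi_L(\bx)$ be the least $\Pi\ge0$ such that
$R_{\rm sym}\le\Pi R_{\rm cut}$ for all $\bD$, and put
\[
\Psi_L=\max\{\eta_L,\ e\ln L-56\}.
\]

\begin{theorem}
\label{t:md}
(a) For all $d$, $\bx$ and $L$, we have $\Pi_L(\bx)\le e\ln L+e$ and
$\Pi_2(\bx)\le3/2$.

(b) Let $d$ be nontrivial. For typical $\bx$, we have $\Pi_L(\bx)\ge\Psi_L$
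for every $L$. In particular, $\Pi_2(\bx)=3/2$ and $\Pi_L(\bx)=e\ln L+O(1)$.
\end{theorem}

The converse differs from that of multilevel diversity coding in that decoders
with the same number of descriptions may recover different data. The next
lemma bounds what this freedom can gain. For a family $\calA$ of nonempty
subsets of $[L]$, define
\begin{equation}
\label{e:phi}
\varphi(\calA)=\max_{k\in[L]}\
\frac{|\{S\in\calA:\ |S|=k\}|}{k\binom Lk}.
\end{equation}

\begin{lemma}
\label{l:comb}
Let $\calA_1,\ldots,\calA_L$ be families of nonempty subsets of $[L]$, each
closed under taking supersets. Suppose that every nonempty $S$ belongs to
$\calA_j$ for some $j\ge|S|$. Then $\sum_jj\varphi(\calA_j)\ge\Psi_L$.
\end{lemma}

\pf{Proof.} Write $\varphi_j=\varphi(\calA_j)$. The union bound over $k$-sets
gives $\sum_{j\ge k}\varphi_j\ge1/k$. Summing over $k$ gives the bound
$\eta_L$.

For the other bound, put $s_0=59^4$. We may assume that $L>s_0$, since
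otherwise $e\ln L<56$. Let $h(s)=s-s^{3/4}$, which is increasing for $s\ge1$.
We claim that
\begin{equation}
\label{e:cover}
1\le\sum_{j\ge h(s)}\Big(\mathcal{I}\{s\varphi_j>1\}+16s^{3/4}\varphi_j\Big)
\qquad(s_0\le s\le L).
\end{equation}
To prove this, we may assume that $s\varphi_j\le1$ for all $j\ge h(s)$. Put
$u=s^{3/4}/2$ and $t=s-u=h(s)+u$. Let $S$ contain each element of $[L]$
independently with probability $t/L$. Conditioning on $|S|$ gives
$\Pr\{S\in\calA_j\}\le t\varphi_j$. If $|S|\ge h(s)$, then $S\in\calA_j$ for
some $j\ge h(s)$. By (F5) and the Chernoff bound,
\[
\prod_{j\ge h(s)}(1-t\varphi_j)\le\Pr\{|S|<t-u\}\le e^{-u^2/(2t)}.
\]
Since $1-t\varphi_j\ge u/s$, we have $-\ln(1-t\varphi_j)\le ts\varphi_j/u$.
Therefore
\[
\sum_{j\ge h(s)}\varphi_j\ge\frac{u^3}{2t^2s}\ge\frac{1}{16s^{3/4}},
\]
which proves (\ref{e:cover}).

Integrate (\ref{e:cover}) over $[s_0,L]$ against the nonnegative weight
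$\nu(s)=(e/s)(1-59s^{-1/4})$. Define $s_j>1$ by $h(s_j)=j$. Term $j$ is
present only for $s\le s_j$, so it contributes nothing if $s_j\le s_0$.
Otherwise, its indicator contributes at most
\[
(1-59s_j^{-1/4})\,e\ln\max\{1,s_j\varphi_j\}\le(s_j-59s_j^{3/4})\varphi_j ,
\]
and its other part contributes at most
\[
16e\varphi_j\int_0^{s_j}s^{-1/4}\,ds=\frac{64e}{3}s_j^{3/4}\varphi_j
\le58s_j^{3/4}\varphi_j .
\]
These two bounds add up to $h(s_j)\varphi_j=j\varphi_j$. Hence
\[
\sum_jj\varphi_j\ge\int_{s_0}^L\nu(s)\,ds\ge e\ln L-4e\ln59-4e\ge e\ln L-56 .
\qquad\Box
\]

\pf{Proof of Theorem \ref{t:md}.} (a) Put $k_t=\lceil e^t\rceil$ and
$j_t=\min\{L,k_{t+1}-1\}$. For $t=0,\ldots,\lfloor\ln L\rfloor$, the intervals
$[k_t,j_t]$ cover $[L]$, and $j_t\le ek_t$.

For each such $t$, take a single-stage $\ell$-code of rate
$R(D_{j_t}|\bx)+\epsilon$ and distortion $D_{j_t}$. Pad the Shannon codeword
of its message to a multiple of $k_tL$ bits. Encode it, segment by segment,
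with a Reed-Solomon code of length $L$ and dimension $k_t$ over
$\mathrm{GF}(2^L)$. This gives $L$ shares, any $k_t$ of which determine the
message. By (F1), the entropy of each share is at most
\[
\ell\,\frac{j_tR_{\rm cut}+\epsilon}{k_t}+o(\ell)
\le\ell(eR_{\rm cut}+\epsilon)+o(\ell).
\]
Let description $i$ carry share $i$ for every $t$. A decoder with
$k_t\le|S|\le j_t$ attains distortion $D_{j_t}\le D_{|S|}$. By Lemma
\ref{l:block}, $R_{\rm sym}\le e(\ln L+1)R_{\rm cut}$.

For $L=2$, let one description carry a code for $D_1$ and the other a code for
$D_2$. Time sharing with the mirror image gives
$R_{\rm sym}\le\frac32R_{\rm cut}$.

(b) Let $V$ consist of independent strings $U_1,\ldots,U_L$, where $U_j$ has
$nj$ fair bits. Put $B_k(V)=\{(j,U_j):\ j\ge k\}$, so that $\Lambda=L$. Take a
list code of length $b$, and let $\Sigma$ collect its output labels. Then
$H(\Sigma)\le b2^L\log L$.

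Condition on $\Sigma=\sigma$. Let $\calA_{j,t}$ consist of all supersets of
the decoders that choose label $j$ for $V_t$. For $S\in\calA_{j,t}$, the
$j$-th string of $V_t$ is a function of $M_S$. For each $t$, the families
$\calA_{1,t},\ldots,\calA_{L,t}$ satisfy the hypothesis of Lemma \ref{l:comb}.

List the $bL$ strings as $W_1,\ldots,W_{bL}$. Let $\varphi_a$ be the value
(\ref{e:phi}) for the family of $W_a$, and let $k_a$ attain the maximum there.
Choose the order so that $k_a$ is nondecreasing. Let $g_a(k)$ be the average
of $H(M_S|W^{a-1},\Sigma=\sigma)/k$ over the $k$-sets $S$. For $S$ in the
family of $W_a$,
\[
I(M_S;W_a|W^{a-1},\Sigma=\sigma)=H(W_a|W^{a-1},\Sigma=\sigma),
\]
and for other $S$ the left side is nonnegative. Hence
\[
g_a(k_a)\ge\varphi_aH(W_a|W^{a-1},\Sigma=\sigma)+g_{a+1}(k_a).
\]
By (F4), $g_1(1)\ge g_1(k_1)$ and $g_{a+1}(k_a)\ge g_{a+1}(k_{a+1})$. Iterate
these inequalities, and then use (F3), $\varphi_a\le1$ and Lemma \ref{l:comb}:
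\[
\frac1L\sum_iH(M_i|\Sigma=\sigma)=g_1(1)
\ge\sum_a\varphi_a|W_a|-\delta(\sigma)\ge bn\Psi_L-\delta(\sigma).
\]
Averaging over $\sigma$ shows that $(R,\ldots,R)\in\calL$ implies
$R\ge n\Psi_L-2^L\log L$.

By Lemma \ref{l:embed}, every $\bx$ in an open dense set has levels $\bD$ and
a scale $\lambda$ for which
\[
R_{\rm cut}\le\lambda n,\qquad
R_{\rm sym}\ge\lambda\big(n\Psi_L-2^L\log L-c\big).
\]
The first inequality is part (i) with $Y=(k,U_k)$, and the second follows from
part (ii). The constant $c$ does not depend on $n$. Intersecting these open
dense sets over all $n$ and $L$ gives $\Pi_L(\bx)\ge\Psi_L$ for typical $\bx$.
$\Box$

\end{document}
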